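\documentclass[leqno,11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\TRUE}{\mathit{TRUE}}
\newcommand{\Chk}{\mathrm{Check}}

\begin{document}

\title{Fast-growing Lower Bounds for\\ Access-based Intuitionistic Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Lewitzka's logics $L5^{AC^-}_N$ and $L5^{AC}_N$ of access-based intuitionistic knowledge, each of $N$ agents has a factive knowledge operator that distributes over disjunction. We ask how the cost of recognizing theorems depends on $N$. For one agent, both logics are \textsc{ExpTime}-complete. For two agents they are \textsc{Tower}-hard, hence not elementary, and for $N\ge3$ they are hard for the $N$-th fast-growing complexity class $\mathbf F_N$. No primitive recursive algorithm works for all $N$ at once. The lower bounds need no common knowledge operator and also hold for validity in intended models. For $N\ge2$ we prove lower bounds only. They rest on a comparability lemma for subword-closed languages, which lets iterated knowledge serve as rewritable storage.
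\end{abstract}

\section{Introduction}

Our starting point is the account of constructive knowledge proposed by Lewitzka \cite{lew}, where knowing a proposition means having gained access to one of its proofs. A proof of a disjunction contains a proof of a disjunct, so this account validates
\begin{equation}\label{dp}
K_i(\varphi\vee\psi)\rightarrow(K_i\varphi\vee K_i\psi).
\end{equation}
In a classical normal modal logic, \eqref{dp} and factivity make knowledge coincide with truth. Intuitionistically there is no such collapse. Still, each agent is described by a function on worlds rather than by a relation, and one might expect reasoning to be easy. We show that it is extremely hard as soon as there are two agents. We first recall what is known about other epistemic logics and about the access-based systems, and then state our results.

\subsection{Knowledge without the disjunction law: Halpern and Moses 1992, Krupski and Yatmanov 2016, Zenger 2026}

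In the familiar epistemic logics, the number of agents has little influence on complexity. The standard classical systems are in \textsc{PSpace}, and in \textsc{ExpTime} when common knowledge is added \cite{halmos}. The verification-based logic $\mathit{IEL}$ of Artemov and Protopopescu \cite{artpro} is \textsc{PSpace}-complete \cite{kruyat}. Zenger \cite{zen} obtains exponential time bounds for the intuitionistic common knowledge logic of J\"ager and Marti \cite{jagmar} and for its reflexive, $S4$ and $S5$ versions. None of these logics contains \eqref{dp}.

\subsection{Access-based knowledge: Lewitzka 2020}

The systems of \cite{lew} have agents $I=\{1,\dots,N\}$, an operator $\square$ for `is proved', knowledge operators $K_i$, and common knowledge operators $C_G$ for groups $\varnothing\ne G\subseteq I$. In $L5^{AC}_N$, common knowledge is introspective and distributes over disjunction. The weaker logic $L5^{AC^-}_N$ omits these two principles. Both are shown there to be complete for classes of expanded Heyting algebras. Among these, the \emph{intended} models are the ones in which common knowledge agrees with iterated mutual knowledge. Computational questions are not considered in \cite{lew}.

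\subsection{The cost of additional agents}

By an \emph{access logic for $N$ agents} we mean any set of formulas that contains the theorems of $L5^{AC^-}_N$ and whose members are valid in all intended $L5^{AC}_N$-models. Both deductive systems and the logics of their intended models are examples.

We use Schmitz's classes $\mathbf F_\alpha$ and his notions of hardness \cite{sch}. They are based on the functions $F_0(x)=x+1$, $F_{j+1}(x)=F_j^{x+1}(x)$ and $F_\omega(x)=F_{x+1}(x)$, where exponents denote iteration. A problem that is hard for $\textsc{Tower}=\mathbf F_3$ is not elementary, and one that is hard for $\textsc{Ackermann}=\mathbf F_\omega$ is not primitive recursive.

\begin{theorem}\label{main}
(a) $L5^{AC^-}_1$ and $L5^{AC}_1$ are \textsc{ExpTime}-complete.\\
(b) Every access logic for $N\ge2$ agents is \textsc{Tower}-hard.\\
(c) Every access logic for $N\ge3$ agents is $\mathbf F_N$-hard. If an access logic is chosen for each $N$, and $N$ is part of the input, then membership is \textsc{Ackermann}-hard.\\
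The lower bounds already hold for formulas $\square\alpha\rightarrow\square\beta$ in which $\alpha$ and $\beta$ contain neither $\square$ nor common knowledge.
\end{theorem}

We do not claim that (b) and (c) are optimal.

The idea is to store data in the set of words $a_1\dots a_n$ such that $K_{a_1}\dots K_{a_n}p$ holds at the present world. Passing to the world of an agent deletes letters at the front of these words. The difficulty is to append letters at the far end: an instruction broadcast through the whole set persists, by intuitionistic monotonicity, and cannot be withdrawn. Lemma \ref{leap} shows that it suffices to send the instruction along the powers of a single agent. One step to a different agent then erases it. This mechanism fails if the stored set contains all those powers. Most of our work goes into tests that respond to such a failure but not to the huge finite sets of a correct computation.

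Several ingredients are known. Parikh and Krasucki \cite{parkra} studied such sets of words, in classical epistemic logic, as subword-closed \emph{levels of knowledge}. Posets with one monotone map are the frames of the intuitionistic temporal logic of \cite{bdf}. Unreliable channels give non-primitive recursive lower bounds for modal logics with expanding domains \cite{gkwz}, where finiteness conditions on the frames are available. The proof of Lemma \ref{leap} resembles the chain arguments against distributed consensus \cite{flp}. We also use nested yardsticks \cite{sto}, complementary counters \cite{lip}, weak computation of Ackermann's function and of its inverse \cite{maymey,urq,schn}, latest appearance records \cite{gurhar} and elimination of types \cite{pra}.

\section{Algebraic semantics and levels of knowledge}

Formulas are built from variables and $\bot$ by $\wedge,\vee,\rightarrow,\square,K_i,C_G$, and $\neg\varphi$ abbreviates $\varphi\rightarrow\bot$. The following description of models is equivalent to that of \cite[Theorem 3.5]{lew}.

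\begin{definition}
An $L5^{AC^-}_N$-model is a Heyting algebra in which $\{f_\top\}$ is a prime filter, with an ultrafilter $\TRUE$ and unary operations such that:\\
(i) $f_\square(f_\top)=f_\top$, and $f_\square(m)=f_\bot$ for $m\neq f_\top$;\\
(ii) $f_{K_i}$ preserves finite meets and finite joins, and $f_{K_i}(m)\le m$;\\
(iii) $f_{C_G}$ preserves finite meets, and $f_{C_G}(m)$ lies below $f_{K_i}(m)$, $f_{C_G}(f_{K_i}(m))$ and $f_{C_{G'}}(m)$, for all $i\in G$ and all groups $G'\subseteq G$.\\
It is an $L5^{AC}_N$-model if, in addition, each $f_{C_G}$ is idempotent and preserves finite joins.
\end{definition}

A formula is a theorem of either logic iff its value lies in $\TRUE$ under all assignments in all models of that logic \cite[Theorems 4.3 and 4.4]{lew}. This is all we need to know about the deductive systems.

We regard agents as letters. For $w=a_1\dots a_n\in I^*$ put $K_w\varphi:=K_{a_1}\dots K_{a_n}\varphi$, and for finite $U\subseteq I^*$ put $K_U\varphi:=\bigwedge_{u\in U}K_u\varphi$. A model is intended iff, for all $G$ and $m$, we have $f_{C_G}(m)\in\TRUE$ exactly when $f_{K_w}(m)\in\TRUE$ for all $w\in G^*$ \cite[Theorem 5.6]{lew}.

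Write $u\sqsubseteq w$ if $u$ results from $w$ by deleting letters. A \emph{downset} is a set of words closed under such deletions. The empty word is $\eps$, and $w^{-1}L:=\{u\mid wu\in L\}$. If $L$ and $U$ are downsets, then so are $w^{-1}L$ and the concatenation $LU$, and $w^{-1}L\subseteq L$.

The \emph{worlds} of a model are its prime filters, ordered by inclusion. Given an assignment, $x\vDash\varphi$ means that the value of $\varphi$ belongs to $x$. The connectives obey the usual Kripke clauses, and $\square\varphi$ holds iff $\varphi$ holds at every world. By (ii), $xa:=\{m\mid f_{K_a}(m)\in x\}$ is a world, the map $x\mapsto xa$ is monotone, and $xa\le x$. Iterating, $x\vDash K_w\varphi$ iff $xw\vDash\varphi$, and $u\sqsubseteq w$ implies $xw\le xu$. Hence
\[
L(x,\varphi):=\{w\in I^*\mid x\vDash K_w\varphi\}
\]
is a downset, it grows with $x$, and $L(xa,\varphi)=a^{-1}L(x,\varphi)$.

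Conversely, a \emph{frame} is a poset with a least and a greatest element and with monotone maps $x\mapsto xa\le x$, for $a\in I$.

\begin{lemma}\label{frame}
The upward closed subsets of a frame form an intended $L5^{AC}_N$-model with $f_{K_a}(m)=\{x\mid xa\in m\}$.
\end{lemma}

\begin{proof}
Let $\TRUE$ consist of the sets containing the greatest element, and put $f_{C_G}(m):=\{x\mid xw\in m\text{ for all }w\in G^*\}$. The least element makes $\{f_\top\}$ prime. If $xu\notin m$ and $xv\notin m'$, then $xuv\notin m\cup m'$, so $f_{C_G}$ preserves joins. The other conditions are immediate.
\end{proof}

The next lemma is the basis of all our multi-agent constructions.

\begin{lemma}[Comparability]\label{leap}
Let $G$ be a group, let $B\in G^*$ contain every letter of $G$, and let $U,V\subseteq G^*$ be finite downsets containing $B$. Suppose that
\begin{equation}\label{lead}
(p\wedge q)\rightarrow(K_Up\vee K_Vq)
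\end{equation}
holds at all worlds. For a world $x$, put $P:=L(x,p)\cap G^*$ and $Q:=L(x,q)\cap G^*$.\\
(a) $P\subseteq Q$ or $Q\subseteq P$.\\
(b) If $b\in G$, $b^*\not\subseteq P$ and $P\cap b^*\subseteq Q$, then $PV\subseteq Q$.
\end{lemma}

\begin{proof}
(a): Let $D:=P\cap Q$. We may assume $D\neq G^*$. Every word over $G$ is a subword of a power of $B$, so some power of $B$ is outside $D$. By \eqref{lead}, $DB\subseteq P\cup Q$.

A word of $Z:=(P\cup Q)\smallsetminus D$ lies in exactly one of $P$ and $Q$; call that set its colour. Since $P$ and $Q$ are downsets, $\sqsubseteq$-comparable words of $Z$ have the same colour. For $w\in P\cup Q$, let $\widehat w$ be the first of $w,wB,wB^2,\dots$ outside $D$. Then $\widehat w\in Z$. If $a\in G$ and $wa\in P\cup Q$, then both $\widehat w$ and $\widehat{wa}$ belong to the chain
\[
w\sqsubseteq wa\sqsubseteq wB\sqsubseteq waB\sqsubseteq wB^2\sqsubseteq waB^2\sqsubseteq\cdots,
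\]
so they have the same colour. By induction on $w$, every $\widehat w$ has the colour of $\widehat\eps$. As $\widehat w=w$ for $w\in Z$, all of $Z$ has one colour.

(b): We may assume $P\ne\varnothing$. Let $b^n$ be the last power of $b$ in $P$. Then $b^n\in D$, so $b^{n+1}\in Q\smallsetminus P$, and (a) gives $P\subseteq Q$. For $w\in P$, take the largest $j$ with $wB^j\in P$. At $xwB^j$ the formula $p\wedge q$ holds and $K_Up$ fails. Thus $wB^jV\subseteq Q$, whence $wV\subseteq Q$.
\end{proof}

\section{Programs and their translation}

A \emph{register} $R$ comes with a group $G_R$, a word $B_R\in G_R^*$ containing every letter of $G_R$, and a finite non-empty set of \emph{blocks}. A block is a finite downset $U\subseteq G_R^*$ with $B_R\in U$. The \emph{content} of $R$ is a non-empty downset included in $G_R^*$, initially $\{\eps\}$.

\begin{definition}
A program has finitely many registers and states, and an initial state $s_0$. It is played by Prover and Sceptic. Each state carries one of these instructions:
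\begin{itemize}
\item \emph{or} (\emph{and}): Prover (Sceptic) chooses the next state from a given set, and loses if that set is empty.
\item $\mathrm{test}(R,a)$: the play ends, and Prover wins iff the word $a$ is in the content of $R$.
\item $\mathrm{shift}(a)$: the content $L$ of every register becomes $a^{-1}L\cup\{\eps\}$.
\item $\mathrm{write}(R,U,b)$, for a block $U$ of $R$ and a \emph{guard} $b\in G_R$: the content $L$ of $R$ becomes $LU$.
\end{itemize}
Shifts and writes have one successor state. Prover loses infinite plays. This is the \emph{reliable game}. In the \emph{unreliable game}, Sceptic may \emph{spoil} any write, and the new content is then $b^*$ instead of $LU$.

A program is \emph{disciplined} if, on every path of its state graph starting at $s_0$, any two writes to the same register are separated by a shift, and the guard of each write differs from the letter of the last preceding shift, if there is one.
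\end{definition}

\begin{theorem}\label{trans}
From a disciplined program one can compute in elementary time a formula $\theta=\square\alpha\rightarrow\square\beta$, with $\alpha,\beta$ free of $\square$ and common knowledge, such that:\\
(a) if Prover wins the unreliable game, then $\theta$ is a theorem of $L5^{AC^-}_N$;\\
(b) if Prover does not win the reliable game, then $\theta$ fails in an intended $L5^{AC}_N$-model.
\end{theorem}

\begin{proof}
For each register $R$ and each of its blocks $U$, take three variables $p$ and put $U_p:=U$. These are the \emph{variables of $R$}. For distinct variables $p,q$ of $R$ and $b\in G_R$, take a further variable $e=e_{p,q,b}$, called a \emph{signal} with \emph{source} $p$ and letter $b$. The \emph{data axioms} are, for all such $p,q,b$,
\begin{equation}\label{data}
(p\wedge q)\rightarrow(K_{U_p}p\vee K_{U_q}q),\qquad e\rightarrow K_be,\qquad (e\wedge p)\rightarrow q.
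\end{equation}

We refine the states so that they record a \emph{current} variable for each register and a set of \emph{active} signals, initially empty. A $\mathrm{shift}(a)$ deactivates the signals whose letter is not $a$. At $\mathrm{write}(R,U,b)$, with current variable $p$, we fix a variable $q\ne p$ of $R$ such that $U_q=U$ and $q$ is not the source of an active signal. Then $q$ becomes current and $e_{p,q,b}$ becomes active. In particular, a current variable is never the source of an active signal.

Such a $q$ exists because at most one signal of $R$ is active before the write. Indeed, suppose that the signals of two earlier writes to $R$ have stayed active. Both have survived a shift following the second of these writes, so they have the same letter. There are shifts between the two writes, and the first signal has survived them all. So the guard of the second write is the letter of the preceding shift, contrary to discipline. The refinement, restricted to reachable states, has at most exponential size and does not change the games.

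Regard each state $s$ as a variable, and define $\rho_s$ by the following table. Here $s'$ ranges over the successors of $s$, $p$ is the current variable of $R$, and $e$ is the signal being activated.
\[
\begin{array}{c|c|c|c|c}
\text{or}&\text{and}&\mathrm{test}(R,a)&\mathrm{shift}(a)&\mathrm{write}(R,U,b)\\ \hline
\bigvee s'&\bigwedge s'&K_ap&K_as'&(e\wedge p)\rightarrow s'
\end{array}
\]
Let $\alpha$ be the conjunction of the data axioms and all formulas $\rho_s\rightarrow s$, and let $\beta:=s_0$.

(a): Suppose that $\theta$ is not a theorem. Then, in some model, $\alpha$ holds at all worlds and $s_0$ fails at some world. Sceptic maintains a world $x$ that refutes the present state $s$ and satisfies $L\subseteq L(x,p)\cup\{\eps\}$ for every register, where $L$ is its content and $p$ its current variable. Note that $x\nvDash\rho_s$. At an or-state all successors fail at $x$, and at an and-state some successor does. At a test, Prover loses. At $\mathrm{shift}(a)$, Sceptic passes to $xa$.

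At $\mathrm{write}(R,U,b)$, with signal $e=e_{p,q,b}$, she passes to a world $y\ge x$ with $y\vDash e\wedge p$ and $y\nvDash s'$. Form $P$ and $Q$ as in Lemma \ref{leap}, at $y$ and for $G_R$. The old content $L$ is included in $P$, and \eqref{data} gives $P\cap b^*\subseteq Q$. If $b^*\subseteq P$, then $b^*\subseteq Q$ and she spoils the write. Otherwise $LU\subseteq Q$ by Lemma \ref{leap}(b), and she does not spoil it. In both cases the invariant is kept. So Prover does not win.

(b): Consider maps $x$ that assign a downset, possibly empty, to each register variable and signal $r$. Order them by pointwise inclusion, put $(xw)(r):=w^{-1}x(r)$, and let $x\vDash r$ iff $\eps\in x(r)$. This determines the truth of formulas built from such variables by $\wedge,\vee,K_a$. Let $X$ be the set of those $x$ for which, at every $xw$, each data axiom with a true antecedent has a true consequent. It contains the constant maps with values $\varnothing$ and $I^*$. So $X$ is a frame, and the data axioms hold throughout it.

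A \emph{position} is a state together with contents for all registers. Say that $x\in X$ \emph{represents} a position if:
\begin{itemize}
\item for each register, with content $L$ and current variable $p$, we have $x(p)\cup\{\eps\}=L$, and $x(r)\subseteq x(p)$ for all variables $r$ of that register;
\item $x(e)=b^*$ for each active signal $e$ with letter $b$, and $x(e)=\varnothing$ for all other signals.
\end{itemize}
Call a position \emph{bad} if it is reachable in the reliable game and Prover has no winning strategy from it in that game. Let the variable $s$ fail exactly at the points lying below or at a representative of a bad position with state $s$. The least point represents the initial position and therefore refutes $s_0$. By Lemma \ref{frame} and monotonicity, it remains to show that $\rho_s$ fails at each representative $x$ of a bad position with state $s$.

This is clear for or-states, and-states and tests. At $\mathrm{shift}(a)$, the point $xa$ represents the next position, which is bad. At $\mathrm{write}(R,U,b)$, with content $L$ and signal $e=e_{p,q,b}$, let $y$ agree with $x$ except that
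\[
y(p):=L,\qquad y(q):=LU,\qquad y(e):=b^*.
\]
Then $y\ge x$, and we check that $y\in X$. The first axiom of \eqref{data} holds for pairs involving $q$, since $y(r)U\subseteq y(q)$ for every other variable $r$ of $R$. For the remaining pairs nothing has changed, unless $x(p)=\varnothing$; in that case one member of the pair has the empty downset. The axioms for $e$ clearly hold. Those for an older active signal still hold, since its source is neither $p$ nor $q$. Thus $y$ represents the next position, which is bad. So $y\vDash e\wedge p$ and $y\nvDash s'$, as required.
\end{proof}

For a register $R$ with content $L$, put $|R|_b:=\sup\{n\mid b^n\in L\}\in\mathbb N\cup\{\infty\}$. A $\mathrm{shift}(b)$ lowers this number by one, leaving $0$ and $\infty$ fixed, and $\mathrm{test}(R,b)$ asks whether it is positive. A part of a program with no way out \emph{verifies} a condition if, upon entering it, Prover can win the unreliable game when the condition holds, and Sceptic can prevent his win in the reliable game when it fails. Each copy of such a part gets its own auxiliary registers, which hold $\{\eps\}$ upon entry.

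\section{Two agents}

In this section $\{a,b\}=\{1,2\}$.

\begin{definition}\label{timer}
An $a$-timer of duration $m$ is a program with an additional \emph{exit} state, in which some instructions $\mathrm{shift}(a)$ are marked as \emph{ticks}, such that:\\
(a) all shifts on paths from the initial state to a tick or to the exit are ticks, and the program is disciplined, even when preceded by $\mathrm{shift}(a)$;\\
(b) in the unreliable game, Prover can ensure that he wins or that the exit is reached after exactly $m$ ticks;\\
(c) in the reliable game, Sceptic can ensure that Prover does not win, that at most $m$ ticks occur, and that the exit is not reached after fewer than $m$ ticks.
\end{definition}

Exchanging the two letters turns an $a$-timer into a $b$-timer.

A \emph{queue machine} is a deterministic finite automaton with a queue. In one step it appends a symbol determined by its state, removes the first symbol, and changes state according to that symbol. Started on $m$ blanks, it can treat the queue as a circular tape with an end marker. So a Turing machine on a given input can be simulated by a queue machine, independent of $m$, whenever it needs at most $m-2$ cells.

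\begin{lemma}\label{queue}
Let $T$ be an $a$-timer of duration $m\ge1$, and let $\mathcal A$ be a queue machine that halts after $t$ steps when started on $m$ blanks. From $T$ and $\mathcal A$ one can construct an $a$-timer of duration $m+2t$, larger than $T$ by a factor polynomial in the size of $\mathcal A$. Under either strategy of Definition \ref{timer}, its exit is reached only through a state recording the true halting state of $\mathcal A$.
\end{lemma}

\begin{proof}
Choose $k$ so that the symbols of $\mathcal A$ can be taken to be integers $\sigma$ with $|\sigma|\le k-2$, the blank being $0$. For $r\ge2$, let $\Chk(R,r)$ consist of $r-1$ instructions $\mathrm{shift}(b)$, then $2k$ successive copies of the $b$-timer of duration $m$, each with its own registers, and finally $\mathrm{test}(R,b)$. It verifies $|R|_b\ge2km+r$.

We use two new registers $Q^+$ and $Q^-$. They hold a sequence $\sigma_1,\dots,\sigma_n$ of \emph{cells} if the content of $Q^\pm$ is the set of subwords of
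\[
b^{k\pm\sigma_1}a\;b^{k\pm\sigma_2}a\cdots b^{k\pm\sigma_n}a.
\]
A fixed non-empty sequence of cells is appended by one write to each register, with guard $b$; all the blocks contain $ba$. A $\mathrm{shift}(a)$ removes the first cell. A symbol $\sigma$ of $\mathcal A$ is stored as the two cells $\sigma,-\sigma$, and so contributes $2k$ to both numbers $|Q^\pm|_b$.

The new timer first runs $T$, appending three cells $0$ just before each tick. This leaves $2m$ cells $0$, that is, $m$ blanks. It then simulates each step of $\mathcal A$ as follows.
\begin{enumerate}
\item Append the two cells of the new symbol, and execute $\mathrm{shift}(a)$. If the first symbol was $\sigma$, then now $|Q^\pm|_b=2km+k\mp\sigma$.
\item Prover names a symbol $\tau$. Sceptic may leave for $\Chk(Q^+,k-\tau)$ or for $\Chk(Q^-,k+\tau)$. The two conditions hold together iff $\tau=\sigma$.
\item Execute $\mathrm{shift}(a)$, and update the state of $\mathcal A$ according to $\tau$.
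\end{enumerate}
Halting states lead to the exit. The ticks are those of the initial run of $T$ and the shifts in steps 1 and 3. Finally, immediately after each pair of writes to $Q^+$ and $Q^-$, Prover may leave for $\Chk(Q^+,2k+1)$ or $\Chk(Q^-,2k+1)$.

Condition (a) holds because every check starts with $\mathrm{shift}(b)$ and has no way out. For (b), Prover follows his strategy in $T$ and then names the true symbols. If a write to $Q^\pm$ is spoiled, then $|Q^\pm|_b=\infty$, and he wins by $\Chk(Q^\pm,2k+1)$. For (c), Sceptic follows her strategy in $T$ and then challenges exactly the wrongly named symbols. In such a reliable play $|Q^\pm|_b\le2k(m+1)$ throughout, so she can also prevent a win in $\Chk(Q^\pm,2k+1)$.
\end{proof}

\begin{theorem}
Every access logic for $N\ge2$ agents is \textsc{Tower}-hard.
\end{theorem}

\begin{proof}
Four ticks form a timer $T_0$ of duration $m_0=4$. Fix a queue machine that counts in base four on $m-2$ cells and then halts. For $m\ge4$ it takes at least $2^m$ steps. Repeated use of Lemma \ref{queue} gives timers $T_d$ of size $2^{O(d)}$ whose durations satisfy $m_{d+1}\ge2^{m_d}$. Hence $m_d\ge\mathrm{tower}(d)+2$.

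Every problem in \textsc{Tower} is decided by a deterministic Turing machine in space $\mathrm{tower}(g(n))$, for some elementary $g$ \cite[Section 3.1.1]{sch}. Given an input of length $n$, apply Lemma \ref{queue} to $T_{g(n)}$ and a queue machine simulating this computation. Let Prover win at the accepting state and lose at the rejecting one. If the input is accepted, he wins the unreliable game. Otherwise he does not win the reliable game. By Theorem \ref{trans}, the formula $\theta$ belongs to the given access logic iff the input is accepted, and the reduction is elementary.
\end{proof}

\section{Many agents}

Fix $N\ge3$ and $d\ge1$, and put
\[
k:=N+1,\qquad h_1(m):=m+k,\qquad h_{i+1}(m):=h_i^m(1),\qquad M:=h_{N+1}(d).
\]
Each $h_i$ is strictly increasing, and $h_i(m)\ge m+k$ for $m\ge1$. Our first aim is to verify that a register has reached a threshold of size about $M$.

Consider tuples $(c_1,\dots,c_{N+1})$ over $\mathbb N\cup\{\infty\}$. The \emph{move of rank $1$} subtracts $k$ from $c_1$ and adds $1$ to $c_2$. For $2\le i\le N$, the \emph{move of rank $i$} replaces $c_1$ by $c_i$, resets $c_2,\dots,c_i$ to $0$, and adds $1$ to $c_{i+1}$. A move is \emph{legal} if the new $c_1$ is positive. A tuple is \emph{good} if some sequence of legal moves, possibly empty, leads to $c_{N+1}\ge d$.

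\begin{lemma}\label{arith}
The tuple $(n,0,\dots,0)$ is good iff $n\ge M$. Every tuple with $c_1\ge M$ is good.
\end{lemma}

\begin{proof}
We show, for $2\le i\le N+1$ and $m\ge1$: starting with $c_1=n$ and $c_2=\dots=c_i=0$, legal moves of rank below $i$ can achieve $c_i\ge m$ iff $n\ge h_i(m)$. For $i=2$ the condition is $n\ge km+1=h_2(m)$.

To achieve $c_{i+1}\ge m$, one needs $m$ moves of rank $i$. Let $n_0:=n$, and let $n_j$ be the value of $c_1$ after the $j$-th of them. By induction $n_{j-1}\ge h_i(n_j)$, and $n_m\ge1$. Hence $n\ge h_i^m(1)=h_{i+1}(m)$. Conversely, this inequality lets us achieve $n_j\ge h_i^{m-j}(1)$ for $j=1,\dots,m$ in turn.

The second assertion follows because raising entries preserves goodness.
\end{proof}

Let $G^{\le n}$ be the set of words over $G$ of length at most $n$. A \emph{counter over $G$} is a register with group $G$ and blocks $G^{\le k+\delta}$, for $\delta\in\{-1,0,1\}$. Since $k-1\ge|G|$, these have a common word containing all letters of $G$. The counter has \emph{value} $n$ if its content is $G^{\le n}$. An unspoiled write of $G^{\le k+\delta}$, followed by $k$ shifts by a letter of $G$, changes the value from $n$ to $n+\delta$, provided $n+\delta\ge0$. A shift by a letter outside $G$ resets any content to $\{\eps\}$. This resetting is what additional agents contribute.

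\begin{lemma}\label{check}
For a register $R$ and $r\ge1$, there is a program part $\Chk(R,r)$ that verifies $|R|_2\ge M+r$. It starts with $\mathrm{shift}(2)$, is disciplined, writes only to its own registers, and is computable in time elementary in $N+d+r$.
\end{lemma}

\begin{proof}
The part starts with $r$ instructions $\mathrm{shift}(2)$. It then lets Prover make moves on the tuple $(|R|_2,0,\dots,0)$, one per round.

\emph{Representation.} The state records $c_{N+1}\le d$. It also orders the letters from oldest to newest by their latest use in a shift. Initially $2$ is the newest and the others are ordered arbitrarily. Let $b_1$ be the newest letter. The state further records groups
\[
b_1\in G_2\subset G_3\subset\dots\subset G_N=I,\qquad|G_j|=j,
\]
and registers $R_1,\dots,R_N$. We have $c_1=|R_1|_{b_1}$, and initially $R_1=R$. For $2\le j\le N$, the register $R_j$ is a counter over $G_j$ holding $c_j$, except that an increment is postponed to the next round. Let $b_j$ be the oldest letter of $G_j$. Then $b_j\ne b_1$.

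\emph{A round.} For $j=2,\dots,N$, write $G_j^{\le k}$ to $R_j$, or $G_j^{\le k+1}$ if an increment is pending, with guard $b_j$. The content of $R_j$ is now $G_j^{\le c_j+k}$, or $b_j^*$ if the write is spoiled. In the latter case we read $c_j$ as $\infty$. Prover chooses a rank $i$, the instruction $\mathrm{shift}(b_i)$ is executed $k$ times, and $R_i$ becomes the new $R_1$.

For $j=\min(i,N-1),\dots,2$, in descending order, the new $G_j$ is obtained from $G_{j+1}$ by deleting a letter that is neither its newest nor its oldest. For $2\le j\le i$, a counter over $G_j$ with value $0$ is taken as the new $R_j$. The initial groups and counters are chosen as after a move of rank $N$. Finally, Sceptic may call $\mathrm{test}(R_1,b_1)$, with the new $R_1$ and $b_1$. If she does not, and $c_{N+1}=d$, then Prover wins.

The letter shifted belongs to every $G_j$ with $j>i$. So, if no $R_j$ with $j>i$ is spoiled, the round performs the move of rank $i$, and the test succeeds iff the move is legal. Discipline is clear.

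\emph{The supply of counters.} We reserve $d+1$ counters over $I$, which suffice without reuse. For each $G$ with $2\le|G|=j<N$, we reserve $N+1$ counters over $G$ and take them in cyclic order. We must show that a counter has been reset by the time it is taken again.

Consider the period between its last write and that time. It contains the shifts of at least $N+1$ moves of rank $\ge j$. Suppose that all letters shifted in the period belong to $G$. At any moment, call a letter \emph{unused} if it has not yet been shifted in the period. Unused letters are older than used ones.

Let $\mu,\mu'$ be consecutive moves of rank $\ge j$ in the period, with ranks $i,i'$. Just after $\mu$, the group $G_j$ contains the oldest letter of $G_l$, where $l=\min(i+1,N)$. This letter is unused, since $|G_l|>|G|$. The group $G_j$ does not change before $\mu'$. If the letter is still unused then, $\mu'$ shifts the oldest letter of $G_{i'}\supseteq G_j$, which is unused too. In either case, some unused letter is shifted after $\mu$ and no later than $\mu'$. Altogether at least $N>|G|$ different letters are shifted, a contradiction. So a letter outside $G$ is shifted, and the counter is reset.

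\emph{The games.} In the reliable game, Sceptic calls the test exactly after an illegal move. Then Prover can win only if the initial tuple is good.

In the unreliable game, suppose that the initial tuple is good. Prover always chooses the highest rank whose move is legal and gives a good tuple. If $R_j$ is spoiled, then rank $j$ qualifies by Lemma \ref{arith}, so no counter above the chosen rank is spoiled. Thus the simulation is correct, the tuple stays good, and all tests succeed. Suppose that the play is infinite, and let $i$ be the highest rank chosen infinitely often. Then $i<N$, as $d$ moves of rank $N$ end the play. From some time on, $c_{i+1}$ is never reset, so eventually it stays above $M$. But then rank $i+1$ always qualifies, by Lemma \ref{arith}, and rank $i$ is no longer chosen. This contradiction shows that Prover wins. Lemma \ref{arith} now gives the threshold $M+r$.
\end{proof}

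We also need to produce the number $M$, without ever exceeding it. Consider counters $y_1,\dots,y_{N+1}$, starting at $(0,\dots,0,d)$, and the following operations, none of which may make a value negative:

\medskip
\noindent(O$_1$) subtract $1$ from $y_2$ and add $k$ to $y_1$;\\
(O$_i$) for $2\le i\le N$: subtract $1$ from $y_{i+1}$, add $1$ to $y_i$, and then transfer any number $t\ge0$ of units from $y_1$ to $y_i$.

\begin{lemma}\label{weak}
Under these operations $1+y_1+\dots+y_{N+1}\le M$ always holds, and $y_1=M-1$ can be reached.
\end{lemma}

\begin{proof}
Put $\Phi:=h_N^{y_{N+1}}(\cdots h_1^{y_2}(y_1+1)\cdots)$. Initially $\Phi=M$, and always $\Phi\ge1+\sum_j y_j$. Operation (O$_1$) preserves $\Phi$. For (O$_i$), let $g:=h_{i-1}^{y_i}\circ\dots\circ h_1^{y_2}$ and $v:=g(y_1+1)$. The operation replaces the subterm $h_i(v)=h_{i-1}^v(1)$ by $h_{i-1}^{t+1}(g(y_1+1-t))$. Since
\[
g(y_1+1-t)\le v-t\le h_{i-1}^{v-t-1}(1),
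\]
$\Phi$ does not grow. It is preserved if $y_2=\dots=y_i=0$ and $t=y_1$. So we may preserve $\Phi$ by always choosing the least $i\ge1$ with $y_{i+1}>0$ and, if $i\ge2$, transferring everything. This decreases $(y_{N+1},\dots,y_2)$ lexicographically and ends with $y_1+1=M$.
\end{proof}

\begin{theorem}
Every access logic for $N\ge3$ agents is $\mathbf F_N$-hard. With $N$ as part of the input, membership is \textsc{Ackermann}-hard.
\end{theorem}

\begin{proof}
For $3\le\nu\le\omega$, it is $\mathbf F_\nu$-complete to decide whether a deterministic Minsky machine $\mathcal A$, whose counters have sum bounded by $F_\nu(|\mathcal A|)$, halts \cite[Section 2.3.2]{sch}. We have $h_{j+1}(2x+1)\ge2F_j(x)+1$. This is clear for $j=0$, and inductively
\[
h_{j+2}(2x+1)=h_{j+1}^{x+1}(h_{j+1}^x(1))\ge h_{j+1}^{x+1}(2x+1)\ge2F_j^{x+1}(x)+1.
\]
Given an instance with $\nu=N$, put $d:=2|\mathcal A|+1$. Then $M\ge F_N(|\mathcal A|)$.

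The program uses counters over $\{1,2\}$: the counters $y_1,\dots,y_{N+1}$, and a pair $z,\bar z$ for each counter $z$ of $\mathcal A$. A round writes once to each of them, with guard $2$, and then executes $\mathrm{shift}(1)$ $k$ times. It can thus change each value by $-1$, $0$ or $1$. Before a round that decrements $R$, Sceptic may call $\mathrm{test}(R,1)$. After the writes of any round, Prover may leave for $\Chk(R,k+1)$, for any of these counters $R$. This lets him win if a write is spoiled. In the reliable game it is of no use to him as long as the new values are at most $M$.

First $y_{N+1}$ is raised to $d$, and Prover performs operations (O$_i$) of his choice, unit by unit. Then each $\bar z$ is raised to $1$. As often as he likes, Prover now decrements $y_1$ and increments every $\bar z$. By Lemma \ref{weak}, all $\bar z$ end with a common value $M'\le M$, and he can achieve $M'=M$.

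Next $\mathcal A$ is simulated, and each change of $z$ is accompanied by the opposite change of $\bar z$. At a zero test, Prover chooses the branch. If he claims $z\neq0$, Sceptic may call $\mathrm{test}(z,1)$. If he claims $z=0$, a round without changes follows, after whose writes Sceptic may leave for $\Chk(\bar z,k)$. This verifies that $\bar z$ has value at least $M$, which means $z=0$ and $M'=M$. Prover wins when $\mathcal A$ halts. The program is disciplined.

If $\mathcal A$ halts, then Prover wins the unreliable game by achieving $M'=M$, following the true run, and leaving at the first spoiled write. In the reliable game, let Sceptic challenge exactly the false claims and the decrements of $0$. Then no value exceeds $M$, and Prover can win only by following the true run to its end. Theorem \ref{trans} completes the reduction.

The construction is elementary in $N+|\mathcal A|$. For $\nu=\omega$, take $N:=\max(3,|\mathcal A|+1)$.
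\end{proof}

\section{One agent}

With one agent, no second letter is available to erase a signal, and the picture changes completely. We write $K$ and $C$ for the two epistemic operators, and $x'$ for the world $x1$.

\begin{theorem}\label{upper}
$L5^{AC^-}_1$ and $L5^{AC}_1$ are in \textsc{ExpTime}.
\end{theorem}

A formula is a theorem iff its negation is unsatisfiable, so it suffices to decide whether a given $\varphi$ is satisfiable. In the case of $L5^{AC}_1$, we first replace $CC$ by $C$ wherever possible. Put $\psi^\circ:=\psi$ if $\psi$ begins with $C$, and $\psi^\circ:=C\psi$ otherwise. Let $\Sigma$ consist of all $\psi$ and $\psi^\circ$ for subformulas $\psi$ of $\varphi$, and put $D:=2|\Sigma|$.

Fix a model and an assignment. The \emph{label} $\ell(x)$ of a world consists of the formulas of $\Sigma$ true at $x$, together with a mark $\psi^\infty$ for each $\psi\in\Sigma$ such that $x\vDash K^n\psi$ for all $n$. Labels grow with $x$ and have at most $D$ elements.

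A \emph{thread} is an infinite sequence of worlds with $x_{j+1}\le x_j'$ and $\ell(x_{j+1})=\ell(x_j')$. Its \emph{trace} is the weakly decreasing sequence $v$ given by $v_j:=\ell(x_j)$. The marks are constant along a trace. Let $\lambda(v)$ be the first index from which $v$ is constant. We call $v$ \emph{short} if $\lambda(v)\le j+D|v_j|$ for all $j$. Then $\lambda(v)\le D^2$, and the tail $v':=(v_1,v_2,\dots)$ is short as well. Sequences are ordered by pointwise inclusion.

\begin{lemma}\label{short}
Suppose that the thread $(x_j)$ has a short trace $v$, and $y\ge x_0$. Then there is a short trace $u\ge v$ with $u_0=\ell(y)$.
\end{lemma}

\begin{proof}
Put $y_0:=y$, $y_{j+1}:=y_j'$ and $\lambda:=\lambda(v)$. Then $y_j\ge x_j$ for all $j$. If $\ell(y_j)=v_j$ for some $j\le\lambda$, then $y_0,\dots,y_{j-1},x_j,x_{j+1},\dots$ is a thread. Its trace $u$ satisfies $u\ge v$ and $\lambda(u)\le\lambda$, so it is short.

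Otherwise, divide $y_\lambda,y_{\lambda+1},\dots$ into maximal runs of equal labels, and delete all but the last member of each finite run. What remains of $(y_j)_{j\ge0}$ is a thread. Its trace $u$ satisfies $u\ge v$, since $v$ is constant from $\lambda$ on. From index $\lambda$ on, $u$ decreases strictly until it becomes constant. Hence $\lambda(u)\le j+|u_j|$ for $j\ge\lambda$. For $j<\lambda$ we have $|u_j|>|v_j|$, and so $\lambda(u)\le\lambda+D\le j+D|u_j|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $S$ be a set of weakly decreasing sequences of subsets of $\Sigma$, each constant from index $D^2$ on, and suppose that $S$ has a least element $o$. Call $S$ a \emph{certificate} if $\varphi\in v_0$ for some $v\in S$, and the following hold for all $v\in S$ and all formulas in $\Sigma$ of the displayed forms.

\medskip
\noindent(i) $v'\in S$, $\bot\notin v_0$, and $v_0$ respects the truth tables of $\wedge$ and $\vee$. Moreover, $K\psi\in v_0$ iff $\psi\in v_1$, and $\square\psi\in v_0$ iff $\psi\in o_0$.\\
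(ii) If $\psi\rightarrow\chi$ and $\psi$ are in $v_0$, then so is $\chi$. If $(\psi\rightarrow\chi)\notin v_0$, then some $u\ge v$ in $S$ has $\psi\in u_0$ and $\chi\notin u_0$.\\
(iii) For $L5^{AC^-}_1$: let $E(v)$ be the set of those $u\in S$ such that $C\chi\in v_0$ always implies $\chi\in\bigcap_ju_j$. Then $v\in E(v)$, and if $C\psi\notin v_0$, some $u\in E(v)$ has $\psi\notin u_0$.\\
(iv) For $L5^{AC}_1$: the constant sequence $c(v)$ with value $\{\psi\in\Sigma\mid\psi^\circ\in v_0\}$ belongs to $S$, and $c(v)\le v$.
\medskip

A certificate yields a model on the upward closed subsets of $S$, with $f_K(m):=\{v\mid v'\in m\}$. In case (iii), put $f_C(m):=\{v\mid E(v)\subseteq m\}$. The laws hold because $E(v)$ shrinks as $v$ grows, contains $v$, and is closed under tails. In case (iv), put $f_C(m):=\{v\mid c(v)\in m\}$. Here $c$ is monotone and idempotent, and $c(v)'=c(v)\le v'$. Assign $\{v\mid p\in v_0\}$ to each variable $p$. By induction, every $\psi\in\Sigma$ has the value $\{v\mid\psi\in v_0\}$. The value of $\varphi$ is non-empty, so we can choose an ultrafilter $\TRUE$ containing it.

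Conversely, suppose that $\varphi$ is true in a model, and let $S$ be the set of short traces with the marks erased. The least world is fixed by $x\mapsto x'$, and its constant thread gives $o$. Applied to this thread, Lemma \ref{short} shows that the label of every world begins a short trace. In particular, $\varphi\in v_0$ for some $v\in S$. Condition (i) is clear, and (ii) follows from Lemma \ref{short}.

Let $v$ come from a thread starting at $x$, and let $H$ be the filter $\{m\mid f_C(m)\in x\}$. It is closed under $f_K$ and included in $x$. So if $x\vDash C\chi$, then every world extending $H$, including $x$, has the mark $\chi^\infty$. This gives $v\in E(v)$. If $x\nvDash C\psi$, then some world extending $H$ refutes $\psi$, and a short trace beginning with its label completes (iii). In an $L5^{AC}_1$-model, $H$ is itself a world and $H'=H$. Its constant thread gives $c(v)$, and the marks of $x$ show that $c(v)\le v$. So (iv) holds.

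There are only exponentially many candidate sequences. For each choice of $o$, start with all candidates above or equal to $o$, and repeatedly delete those that violate a condition relative to the remaining set. No member of a certificate with least element $o$ is ever deleted. Accept if, for some $o$, both $o$ and a sequence $v$ with $\varphi\in v_0$ survive. This takes exponential time.
\end{proof}

The following result completes the proof of Theorem \ref{main}.

\begin{theorem}
Every access logic for one agent is \textsc{ExpTime}-hard.
\end{theorem}

\begin{proof}
By \cite{cks}, it suffices to encode acceptance by an alternating Turing machine that uses polynomially many cells $1,\dots,n$. Take a variable $t_{j,\sigma}$ for each cell $j$ and symbol $\sigma$, and polynomially many state variables $s$ with formulas $\rho_s$ as follows.

A \emph{main} state records the machine state, the head position and the scanned symbol. Its formula $\rho_s$ is $\top$ or $\bot$ if the machine accepts or rejects. Otherwise it is the disjunction or conjunction, over the applicable transitions, of states that begin a \emph{sweep} through the tape. At cell $j$ of a sweep,
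\[
\rho_s:=\bigvee_\sigma\bigl(t_{j,\sigma}\wedge(Kt_{j,\tilde\sigma}\rightarrow s_\sigma)\bigr).
\]
Here $\tilde\sigma$ is the new symbol of cell $j$ if the old one is $\sigma$. The state $s_\sigma$ continues the sweep, and records $\tilde\sigma$ if $j$ is the new head position. After the last cell, $\rho_s:=Ks^+$ for the next main state $s^+$. Let $\alpha:=\bigwedge_s(\rho_s\rightarrow s)$ and $\beta:=(\bigwedge_jt_{j,\sigma_j})\rightarrow s_0$, where $\sigma_1\dots\sigma_n$ is the initial tape.

A model refuting $\square\alpha\rightarrow\square\beta$ lets the universal player avoid acceptance. As in Theorem \ref{trans}(a), she maintains a world that refutes the present state and satisfies $t_{j,\sigma}$ for the old symbols and $Kt_{j,\tilde\sigma}$ for the cells already swept.

Conversely, suppose that the machine does not accept. Take the frame of pairs $(Y,Z)$ of sets of tape variables with $Z\subseteq Y$, ordered by inclusion, with $(Y,Z)':=(Z,\varnothing)$. A tape variable holds iff it is in $Y$. Represent a position by the pair in which $Z$ lists the new symbols of the cells already swept, and $Y$ lists these and all old symbols. Let $s$ fail exactly below or at the representatives of non-accepting positions with state $s$. When a sweep reaches cell $j$, exactly one variable $t_{j,\sigma}$ holds at the representative. It follows that $\rho_s$ fails at every representative of a non-accepting position with state $s$. So $\alpha$ holds everywhere and $\beta$ does not, and Lemma \ref{frame} gives an intended countermodel.
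\end{proof}

\end{document}
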